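\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hf}{\hat f_n}
\newcommand{\hQ}{\hat Q_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\toe}{\xrightarrow{e}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
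\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Distribution-free finite sample guarantees for heteroscedastic\\ residuals-based contextual stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing exponential guarantees for residuals-based sample average approximation under heteroscedasticity restrict the tails of the errors and of the scale function, and they assume large deviation bounds for the regression estimates. We show that clipping the scenarios removes the tail conditions. We then remove the assumptions on the regression estimates too. For any model class of finite pseudo-dimension, we construct an approximation whose exponential guarantee has the same explicit constants for every covariate distribution and every error distribution with finite variance. Its sample size is minimax optimal up to one logarithmic factor. The results cover non-diagonal covariance models and two-stage stochastic mixed-integer programs with continuous recourse.
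\end{abstract}

\section{Introduction}

A decision maker observes covariates $X=x$ and would like to solve
\begin{equation}\label{eq:sp}
\min_{z\in\Z}\ \E[c(z,Y)\mid X=x],\tag{SP}
\end{equation}
but knows the law of $(Y,X)$ only through a sample. In applications such as inventory planning and power dispatch, the covariates affect both the level and the spread of $Y$, and extreme outcomes are common. Residuals-based methods \cite{ban,deng,kbl25,kbl24} turn the residuals of a fitted regression model into scenarios for $Y$ at the new covariate value.

Kannan, Bayraksan, and Luedtke \cite{kbl21} develop this empirical residuals-based sample average approximation (ER-SAA) for the model $Y=f^*(X)+Q^*(X)\varepsilon$. Their finite sample guarantee \cite[Theorems 3 and 7]{kbl21} says that a poor decision has probability exponentially small in the sample size. It requires exponential bounds for
\begin{itemize}
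\item[(i)] the full-information SAA (their Assumption 4);
\item[(ii)] sample averages of $\norm{Q^*(X)}^4$, $\norm{Q^*(X)^{-1}}^2$, and $\norm{\varepsilon}^4$ (their Assumptions 10 and 11);
\item[(iii)] the pointwise and in-sample errors of the estimates of $f^*$ and $Q^*$ (their Assumption 9).
\end{itemize}
Condition (ii) fails even for Gaussian errors, because one observation of order $n^{1/4}$ shifts the fourth sample moment and occurs with probability $\exp(-O(\sqrt n))$. Verifying (iii) for more estimates of $Q^*$ is listed in \cite{kbl21} as future work, as is treating more general relationships between $Y$ and $X$.

We strengthen this guarantee for independent and identically distributed (i.i.d.) data. Theorem~\ref{thm:given} reaches the same conclusion, for an ER-SAA with clipped scenarios, without (ii) and with a weak law of large numbers in place of (i). Our main result, Theorem~\ref{thm:main}, also dispenses with (iii). Let $D$ and $V$ measure the complexity of the model class and of the cost, and let $d$ be the dimension of $Y$. We show that
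\begin{equation}\label{eq:size}
n\ \ge\ \frac{O(1)}{\kappa^2}\Bigl(V+\frac{D\log(nd)+\log(1/\delta)}{\alpha}\Bigr)
\end{equation}
observations give, with probability $1-\delta$, accuracy $\kappa$ relative to the local noise level at all but a fraction $\alpha$ of covariate values. The constant is absolute, and the result extends to any invertible model $Y=M^*(X,\varepsilon)$. Theorem~\ref{thm:lower} shows that \eqref{eq:size} is necessary once $\log(nd)$ is replaced by $\log(1/\alpha)$.

We are not aware of a comparable guarantee in later work. The heteroscedastic analysis of \cite{kbl25} rests on the same fourth-moment inequality as \cite{kbl21}. Sun and Yu \cite{sun} prove consistency under decision-dependent uncertainty. The bound of Otero and Demeulemeester \cite{otero} assumes sub-Gaussian costs and contains the estimation error of the scenario transformation as a term. Heavy tails have been treated without covariates \cite{or,ot} and for estimating the regression function alone \cite{bm,mvz}. Arbitrary covariate distributions are allowed in \cite{bb}, for models of conditional densities, and in \cite{chai}, for smooth conditional quantile functions. Here the error law is multivariate and need not have a density or any smoothness.

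Several of our tools are borrowed. Clipping at estimated quantiles is the idea behind the trimmed mean \cite{lm}. That knowledge of the variance lets one estimator serve many confidence levels is shown in \cite{dllo}. Reducing a class to a list on one sample and selecting on another follows \cite{bk,hklm}. Our selection step uses pairwise tests in the tradition of \cite{birge,dl} and the min--max rule of $\rho$-estimation \cite{bbs}. What we add is a way to list scenario generators without knowing any scale, and a variance-sensitive distance in which they can be tested.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\mu h=\int h\,d\mu$. The function $\sign$ takes values in $\{-1,0,1\}$. Constants hidden by $O(\cdot)$ are absolute. For random variables $\xi_n$, the notation $\xi_n\toe0$ means that for each $\eta>0$ there are $K,\beta>0$ with $\PP\{\abs{\xi_n}>\eta\}\le Ke^{-n\beta}$ for all $n$. As in \cite{kbl25}, all functions, suprema, and selections are assumed measurable.

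\section{Clipped residuals-based approximations}

\subsection{Framework and approximations}

The observations $(y^i,x^i)$ are i.i.d.\ copies of $(Y,X)$, where
\[
Y=f^*(X)+Q^*(X)\varepsilon\in\R^d,\qquad \E[\varepsilon]=0,\qquad \E[\varepsilon\varepsilon^{\mathrm T}]=I.
\]
The error $\varepsilon$ is independent of $X$, and $Q^*(X)$ is almost surely positive definite. The normalization of $\varepsilon$ only says that $Q^*$ is the square root of the conditional covariance, as in \cite{kbl21}. Let $\varepsilon^i$ be the error of observation $i$, $P_X$ the law of $X$, and $\nu_x$ the law of $f^*(x)+Q^*(x)\varepsilon$. The local noise level is
\[
\sigma(x):=\norm{Q^*(x)}_F=\E\bigl[\norm{Y-f^*(x)}^2\mid X=x\bigr]^{1/2}.
\]

The cost $c$ is real-valued on $\Z\times\Y$, where $\Z\subset\R^{d_z}$ is nonempty and compact and $\Y$ is a closed convex set containing the support of $Y$. We extend it by $c(z,y):=c(z,\proj_\Y(y))$. The objective of \eqref{eq:sp} is $g(z;x):=\nu_xc(z,\cdot)$, which we take to be lower semicontinuous in $z$. Its optimal value and solution set are $v^*(x)$ and $S^*(x)$.

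For $t\ge0$, let $\clip_t$ be the projection onto the cube $[-t,t]^d$ followed by the projection onto the centered ball of radius $t$, and let $\clip_\infty$ be the identity. This map is $1$-Lipschitz and moves each coordinate toward zero, and
\begin{equation}\label{eq:clip}
\norm{\clip_t(v)}=\min\{\norm v,t\},\qquad \norm{v-\clip_t(v)}\le\norm v\,\one\{\norm v>t\}.
\end{equation}
Given estimates $\hf$ and $\hQ$, the ER-SAA scenarios are
\[
\hat y^i(x):=\hf(x)+\hQ(x)\hQ(x^i)^{-1}\bigl(y^i-\hf(x^i)\bigr),\qquad i\in[n],
\]
where the inverse of a singular matrix is read as zero. For a center $m(x)$ and a radius $R(x)$, the \emph{clipped ER-SAA} is
\begin{equation}\label{eq:saa}
\hat v_n(x):=\min_{z\in\Z}\Bigl\{\hat g_n(z;x):=\avg c\bigl(z,\pi_x(\hat y^i(x))\bigr)\Bigr\},\qquad
\pi_x(y):=m(x)+\clip_{R(x)}(y-m(x)).
\end{equation}
This is an ordinary SAA with $n$ scenarios, and $R=\infty$ gives the formulation of \cite{kbl21}. We assume that it has a solution $\hat z_n(x)$. We study the approximation error $\Delta_n(x):=\sup_{z\in\Z}\abs{\hat g_n(z;x)-g(z;x)}$, which controls both values and decisions:
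\begin{equation}\label{eq:regret}
\abs{\hat v_n(x)-v^*(x)}\le\Delta_n(x),\qquad g(\hat z_n(x);x)-v^*(x)\le2\Delta_n(x).
\end{equation}

\subsection{Theoretical results}

The first two assumptions are Assumptions 1 and 2 of \cite{kbl21}, which are used there to prove consistency.

\begin{assumption}\label{as:lip}
There is $L>0$ such that $c(z,\cdot)$ is $L$-Lipschitz for every $z\in\Z$.
\end{assumption}

\begin{assumption}\label{as:lln}
For almost every (a.e.) $x$, $\sup_z\abs{\avg c(z,f^*(x)+Q^*(x)\varepsilon^i)-g(z;x)}\to0$ in probability.
\end{assumption}

We first take the regression estimates as given. Put
\[
\zeta_n(x):=\min\bigl\{1,\ \norm{\hf(x)-f^*(x)}+\norm{\hQ(x)^{-1}-Q^*(x)^{-1}}\bigr\}.
\]

\begin{assumption}\label{as:reg}
For a.e.\ $x$, $\norm{\hf(x)-f^*(x)}+\norm{\hQ(x)-Q^*(x)}\toe0$. In addition, either (a) the estimates are independent of the $n$ observations used in \eqref{eq:saa}, or (b) $\avg\zeta_n(x^i)\toe0$.
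\end{assumption}

Assumption 9 of \cite{kbl21} implies Assumption~\ref{as:reg} with alternative (b). Under sample splitting, only its pointwise part is needed.

\begin{theorem}[\textbf{Finite sample guarantee without tail conditions}]\label{thm:given}
Let Assumptions~\ref{as:lip}, \ref{as:lln}, and \ref{as:reg} hold. In \eqref{eq:saa}, take $m(x)=\hf(x)$ and
\[
R(x)=\sup\Bigl\{t\ge0:\ \avg\min\bigl\{\norm{\hat y^i(x)-\hf(x)},t\bigr\}^2\le2\norm{\hQ(x)}_F^2\Bigr\}.
\]
Then $\Delta_n(x)\toe0$ for a.e.\ $x$. In particular, for a.e.\ $x$ and every $\eta>0$ there are $K,\beta>0$ with
\[
\PP\{\dist(\hat z_n(x),S^*(x))\ge\eta\}\le Ke^{-n\beta},\qquad\forall n\in\mathbb N.
\]
\end{theorem}

The clipping cannot be omitted. Let $\Z=\{-1,1\}$ and $c(z,y)=-zy$, let $f^*\equiv Q^*\equiv1$ be known, and let $\varepsilon$ be symmetric with polynomial tails. The unclipped ER-SAA errs whenever $\varepsilon^1<-n$ and $\sum_{i\ge2}\varepsilon^i\le0$. This has probability at least $\frac12\PP\{\varepsilon<-n\}$, which is not exponentially small.

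We next replace Assumptions~\ref{as:lln} and \ref{as:reg} by conditions that involve only the cost and the model class. Section~\ref{sec:ex} verifies them in examples.

\begin{assumption}\label{as:V}
There is $V\ge1$ such that, for every $n$ and every i.i.d.\ sample $\xi^1,\dots,\xi^n$ from a distribution $\nu$ with bounded support in $\Y$,
\[
\E\sup_{z\in\Z}\Bigl|\avg c(z,\xi^i)-\nu c(z,\cdot)\Bigr|\le L\Bigl(\frac Vn\,\E\norm{\xi^1-\E\xi^1}^2\Bigr)^{1/2}.
\]
\end{assumption}

For a model $\theta=(f,Q)$, let
\[
T_\theta(x;x',y'):=f(x)+Q(x)Q(x')^{-1}(y'-f(x'))
\]
be the scenario at $x$ that it builds from the observation $(y',x')$. Recall that the pseudo-dimension of a class of real functions $\phi$ is the VC dimension of the sets $\{(u,t):\phi(u)>t\}$.

\begin{assumption}\label{as:D}
The model $\theta^*=(f^*,Q^*)$ lies in a known class $\Theta$. The functions $(j,x,x',y')\mapsto[T_\theta(x;x',y')]_j$, $\theta\in\Theta$, have pseudo-dimension at most $D$, where $D\ge1$.
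\end{assumption}

\begin{theorem}[\textbf{Distribution-free finite sample guarantee}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as:lip}, \ref{as:V}, and \ref{as:D} hold, let $\kappa\in(0,1]$, and let $n\ge CV/\kappa^2$. From $9n$ observations, the procedure of Section~\ref{sec:rounds} constructs $(\hf,\hQ)\in\Theta$ and functions $m$ and $R$ such that problem \eqref{eq:saa}, built on $n$ of the observations, satisfies
\begin{equation}\label{eq:main}
\PP\Bigl\{P_X\bigl\{x:\Delta_n(x)>\kappa L\sigma(x)\bigr\}>\alpha\Bigr\}\le(nd)^D\exp\Bigl(-\frac{n\alpha\kappa^2}{C}\Bigr),\qquad\forall\alpha\in(0,1).
\end{equation}
The procedure depends only on the data, $c$, $L$, $\Theta$, and $\kappa$.
\end{theorem}

No moments of $X$, $f^*(X)$, $Q^*(X)$, or $Q^*(X)^{-1}$ are required, and $\Theta$ need not be bounded or identifiable. Inequality \eqref{eq:main} yields the sample size \eqref{eq:size}. It also yields a rate: if $\kappa_n\le1$ and $n\kappa_n^2/\log n\to\infty$, then at an independent covariate $X$ both quantities in \eqref{eq:regret} are at most $2\kappa_nL\sigma(X)$ with probability tending to one.

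\begin{remark}\label{rem:general}
The proof uses the location-scale form only through the fact that $T_{\theta^*}(x;X,Y)$ has law $\nu_x$. Hence Theorem~\ref{thm:main} holds for $Y=M^*(X,\varepsilon)$, with $\varepsilon$ independent of $X$, whenever $\Theta$ is a class of maps $M$ with each $M(x,\cdot)$ a bijection of $\R^d$. One sets $T_M(x;x',y')=M(x,M(x',\cdot)^{-1}(y'))$, and lets $f^*(x)$ and $\sigma(x)^2<\infty$ be the mean and the total variance of $\nu_x$.
\end{remark}

The last result shows that no method does substantially better, even if only a good decision is wanted.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $D\ge5$, $V\ge300$, $\kappa\in(0,\frac1{10}]$, $\alpha\in(0,\frac1{128}]$, and $\delta\in(0,\frac1{16}]$. Suppose that for each cost and model class satisfying Assumptions~\ref{as:lip}, \ref{as:V}, and \ref{as:D}, some decision rule $\hat z$ based on $N$ observations satisfies
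\[
\PP\bigl\{P_X\{x:g(\hat z(x);x)-v^*(x)>\kappa L\sigma(x)\}>\alpha\bigr\}\le\delta
\]
for all $\theta^*\in\Theta$ and all admissible laws of $X$ and $\varepsilon$. Then, for an absolute constant $c_0>0$,
\[
N\ge\frac{c_0}{\kappa^2}\Bigl(V+\frac{D\log(1/\alpha)+\log(1/\delta)}{\alpha}\Bigr).
\]
\end{theorem}

Remark~\ref{rem:pointwise} below shows that the exceptional set of covariates in \eqref{eq:main} is also unavoidable.

\section{Guarantees for the approximation error}

\subsection{Given regression estimates}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
Call a sequence of events \emph{rare} if their probabilities are at most $Ke^{-n\beta}$ for some $K,\beta>0$.

\emph{Step 1: alternative (a) implies (b).} Matrix inversion is continuous at $Q^*(x)$, so $\zeta_n(x)\toe0$ for a.e.\ $x$. Fix $\eta>0$. The sets
\[
A_k:=\{x:\PP\{\zeta_n(x)>\eta\}\le ke^{-n/k}\text{ for all }n\}
\]
increase to a set of full measure. Choose $k$ with $P_X(A_k)\ge1-\eta$. By Fubini's theorem and Markov's inequality, $P_X(A_k\cap\{\zeta_n>\eta\})\le\eta$ except with probability $ke^{-n/k}/\eta$. In that case $P_X\zeta_n\le3\eta$. Hoeffding's inequality, conditionally on the estimates, then shows that $\{\avg\zeta_n(x^i)>4\eta\}$ is rare.

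\emph{Step 2: most scenarios are accurate.} Fix $x$ at which the assumptions hold. Write $\sigma=\sigma(x)>0$, $u^i=Q^*(x)\varepsilon^i$, and
\[
\hat u^i:=\hat y^i(x)-\hf(x)=\hQ(x)\hQ(x^i)^{-1}\bigl(Q^*(x^i)\varepsilon^i+f^*(x^i)-\hf(x^i)\bigr).
\]
Given $\eta>0$, choose $B$ so that $\norm{Q^*(x^i)}+\norm{Q^*(x^i)^{-1}}+\norm{\varepsilon^i}\le B$ with probability at least $1-\eta$. By the last display, there is $\eta'\in(0,1)$ such that $\norm{\hat u^i-u^i}\le\eta$ whenever this bound holds, $\zeta_n(x^i)\le\eta'$, and $\norm{\hQ(x)-Q^*(x)}\le\eta'$. Outside a rare event, the first condition fails for at most $2\eta n$ indices by Hoeffding's inequality, the second fails for at most $\eta n$ indices by (b), and the third holds. Hence
\begin{equation}\label{eq:measure}
\avg\min\{1,\norm{\hat u^i-u^i}\}\toe0.
\end{equation}

\emph{Step 3: reduction to a fixed radius.} Fix $t>0$ and write $R=R(x)$. The function $\min\{\norm\cdot,t\}^2$ is bounded and Lipschitz. By \eqref{eq:measure}, Hoeffding's inequality, and Assumption~\ref{as:reg}, outside a rare event
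\[
\avg\min\{\norm{\hat u^i},t\}^2\le\tfrac32\sigma^2\le2\norm{\hQ(x)}_F^2\le3\sigma^2.
\]
Then $R\ge t$. The maps $\clip_R$ and $\clip_t$ agree on the ball of radius $t$, so \eqref{eq:clip} and the definition of $R$ give
\begin{equation}\label{eq:radius}
\avg\norm{\clip_R(\hat u^i)-\clip_t(\hat u^i)}\le\frac2t\cdot\avg\min\{\norm{\hat u^i},R\}^2\le\frac{6\sigma^2}{t}.
\end{equation}

\emph{Step 4: the fixed radius.} Let $G_n:=\sup_z\abs{\avg c(z,f^*(x)+\clip_t(u^i))-g(z;x)}$. By \eqref{eq:clip}, $\E\norm{u^1-\clip_t(u^1)}\le\sigma^2/t$. Assumption~\ref{as:lln} and the weak law of large numbers give $\PP\{G_n>2L\sigma^2/t\}\to0$. Changing one $\varepsilon^i$ changes $G_n$ by at most $2Lt/n$, so $G_n-\E G_n\toe0$ by the bounded differences inequality. Therefore $\limsup_n\E G_n\le2L\sigma^2/t$, and $\{G_n>3L\sigma^2/t\}$ is rare. Together with \eqref{eq:radius}, this shows that outside a rare event
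\[
\Delta_n(x)\le L\norm{\hf(x)-f^*(x)}+L\cdot\avg\min\{2t,\norm{\hat u^i-u^i}\}+\frac{9L\sigma^2}{t}.
\]
As $t$ is arbitrary, Assumption~\ref{as:reg} and \eqref{eq:measure} yield $\Delta_n(x)\toe0$. By compactness and lower semicontinuity, $g(\cdot;x)-v^*(x)$ is bounded away from zero on $\{z\in\Z:\dist(z,S^*(x))\ge\eta\}$. The last claim now follows from \eqref{eq:regret}.
\end{proof}

\subsection{Listing and selecting scenario generators}\label{sec:round}

With only two moments, $Q^*$ cannot be estimated at any uniform rate. The proof of Theorem~\ref{thm:main} therefore judges a model only by the scenarios it generates. The procedure has three \emph{rounds}, which determine the center, the radius, and the scenarios in turn. This subsection describes a single round.

Let $9\delta$ denote the right-hand side of \eqref{eq:main}, which we may assume is less than one. Put
\[
a:=\frac{\kappa}{250},\qquad r:=\frac{D\log(nd)+\log(1/\delta)}{n}=\frac{\alpha\kappa^2}{C}+\frac{\log 9}{n}.
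\]
Since $9\delta<1$ and $n\ge2$, we have $n\alpha\kappa^2/C\ge\log2$. Thus
\begin{equation}\label{eq:small}
\frac{\log2}{n}\le r\le\frac{5\alpha\kappa^2}{C},\qquad \frac Vn\le\frac{\kappa^2}{C}.
\end{equation}
We take $C$ large, so that $r/(\alpha a^2)$ and $V/(na^2)$ are as small as needed.

We use three standard facts about the empirical measure $P_n$ of $n$ i.i.d.\ draws from $P$.
\begin{itemize}
\item[(F1)] If a class of sets picks out at most $S$ subsets of any $2n$ points, then $\PP\{\sup_A\abs{\sqrt{P_n(A)}-\sqrt{P(A)}}>t\}\le8Se^{-nt^2/4}$. This follows from the two relative deviation bounds in \cite[Theorem 5.1]{bbl}.
\item[(F2)] If $\abs\psi\le2$, then with probability at least $1-e^{-u}$,
\[
P_n\psi\ge P\psi-\sqrt{2uP\psi^2/n}-2u/(3n)\ge P\psi-P\psi^2/240-121u/n.
\]
This is Bernstein's inequality \cite[Theorem 2.10]{blm}.
\item[(F3)] Let $Z=\sup_h\abs{P_nh-Ph}$ over a class with $\abs h\le1$ and $Ph^2\le s^2$. With probability at least $1-e^{-u}$, $Z\le2\E Z+s\sqrt{2u/n}+3u/n$. This follows from Bousquet's inequality \cite{bousquet}.
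\end{itemize}

A \emph{test family} $\T$ is a set of pairs $(h,w)$ of functions on $\R^d$ with $h^2\le w\le1$, such that $(h,w)\in\T$ implies $(w,w)\in\T$. For distributions $\mu$ and $\mu'$, let $\varrho(\mu,\mu')$ be the smallest $b\ge0$ such that
\begin{equation}\label{eq:rho}
\abs{\mu h-\mu'h}\le b\min\{\sqrt{\mu w},\sqrt{\mu'w}\}+b^2,\qquad\forall(h,w)\in\T.
\end{equation}

\begin{lemma}\label{lem:metric}
The function $\varrho$ is a pseudometric bounded by $\sqrt2$, and $\abs{\sqrt{\mu w}-\sqrt{\mu'w}}\le\varrho(\mu,\mu')$ for all $(h,w)\in\T$.
\end{lemma}
\begin{proof}
Symmetry is clear, and the bound holds because $\abs h\le1$. Let $b=\varrho(\mu,\mu')$. Applying \eqref{eq:rho} to $(w,w)$ gives $\mu'w\le(\sqrt{\mu w}+b)^2$, which with symmetry proves the last claim. If $b'=\varrho(\mu',\mu'')$, then
\[
\abs{\mu h-\mu''h}\le b\sqrt{\mu w}+b^2+b'(\sqrt{\mu w}+b)+b'^2\le(b+b')\sqrt{\mu w}+(b+b')^2.
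\]
The same bound holds with $\mu''w$ in place of $\mu w$, which gives the triangle inequality.
\end{proof}

A round is specified by \emph{thresholds} $t_{jl}(x,y)$, at most $5nd$ for each $j\in[d]$, and by a test family $\T_x$ for each $x$, with pseudometric $\varrho_x$. These may depend on earlier rounds, on which we condition. The round uses three fresh blocks of $n$ observations.

The \emph{first block}, $(y^i,x^i)_{i\in[n]}$, gives each model $\theta$ its scenarios, their distribution, and a sign pattern:
\[
y^i_\theta(x):=T_\theta(x;x^i,y^i),\qquad \mu_\theta(x):=\avg\delta_{y^i_\theta(x)},\qquad
\Sigma_\theta(x,y):=\Bigl(\sign\bigl([y^i_\theta(x)]_j-t_{jl}(x,y)\bigr)\Bigr)_{i,j,l}.
\]
Here $\delta_y$ is the point mass at $y$. For each $x$, the points $y^i_{\theta^*}(x)$ are i.i.d.\ with law $\nu_x$.

Call two models equivalent if their sign patterns agree at every observation of the \emph{second block}. Let the list $\LL$ contain one model from each equivalence class, and let $\theta^\circ\in\LL$ be the one equivalent to $\theta^*$. Define
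\[
p(x):=\nu_x\{y:\Sigma_{\theta^\circ}(x,y)\ne\Sigma_{\theta^*}(x,y)\}.
\]

\begin{lemma}\label{lem:list}
We have $\log\abs\LL\le O(1)D\log(nd)$. With probability at least $1-\delta$, $\int p\,dP_X\le O(1)r$.
\end{lemma}
\begin{proof}
Condition on the first block. The values of $\Sigma_\theta$ at $2n$ points consist of at most $10n^3d^2$ comparisons between a function from Assumption~\ref{as:D} and a number. The VC dimension in that assumption is unchanged if $>$ is replaced by $\ge$, as one sees by perturbing the finitely many thresholds of a shattered set. Sauer's lemma, applied to both kinds of comparison, shows that at most $S=(10n^3d^2+1)^{2D}$ patterns occur. This bounds $\abs\LL$. It also allows us to apply (F1) to the sets $\{\Sigma_\theta\ne\Sigma_{\theta^*}\}$, $\theta\in\Theta$. The set for $\theta^\circ$ contains no point of the second block, so its probability is at most $4\log(8S/\delta)/n$ except with probability $\delta$.
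\end{proof}

The \emph{third block} selects a model from $\LL$. For $\theta,\theta'\in\LL$ and each $x$, write $\mu=\mu_\theta(x)$, $\mu'=\mu_{\theta'}(x)$, and $b=b_{\theta\theta'}(x):=\frac12\varrho_x(\mu,\mu')$. If $b\le8a$, set $\psi_{\theta\theta'}(x,\cdot)=0$. Otherwise, choose $(h,w)\in\T_x$ with
\[
\abs{\mu h-\mu'h}>bs+b^2,\qquad s:=\min\{\sqrt{\mu w},\sqrt{\mu'w}\},
\]
making the same choice for both orderings of the pair, and set
\[
\psi_{\theta\theta'}(x,y):=\sign(\mu h-\mu'h)\,\frac{b}{s+b}\Bigl(h(y)-\frac{\mu h+\mu'h}{2}\Bigr).
\]
Let $\Psi(\theta,\theta')=-\Psi(\theta',\theta)$ be the average of $\psi_{\theta\theta'}$ over the third block. The round outputs
\[
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\LL}\ \max_{\theta'\in\LL}\Psi(\theta',\theta).
\]
Its quality is governed by that of $\theta^\circ$, which we measure by
\[
e(x):=\varrho_x(\mu_{\theta^\circ}(x),\nu_x),\qquad \mathcal E:=\int e^2\,\one\{e>a\}\,dP_X.
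\]

\begin{lemma}\label{lem:select}
Let $u=\log(\abs\LL/\delta)$. With probability at least $1-\delta$,
\[
P_X\bigl\{x:\varrho_x(\mu_{\hat\theta}(x),\nu_x)>17a\bigr\}\le\frac{4\mathcal E+46u/n}{a^2}.
\]
\end{lemma}
\begin{proof}
Condition on the first two blocks. Take $\theta=\theta^\circ$ in the construction, and fix $\theta'$ and $x$ with $b>8a$. Write $\psi=\psi_{\theta^\circ\theta'}(x,\cdot)$ and $e=e(x)$. Then $\abs\psi\le2$ and $\mu\psi\ge b^2/2$. Lemma~\ref{lem:metric} and $h^2\le w$ give
\[
\sqrt{\mu w}\le s+2b,\qquad \sqrt{\nu_xw}\le s+2b+e,\qquad \tfrac12\abs{\mu h+\mu'h}\le s+b.
\]
Consequently,
\begin{align*}
\nu_x\psi&\ge\frac{b^2}2-\frac b{s+b}\bigl(e(s+2b)+e^2\bigr)\ge\frac{b^2}2-2be-e^2\ge\frac{b^2}4-5e^2,\\
(\nu_x\psi^2)^{1/2}&\le\frac b{s+b}(2s+3b+e)\le3b+e.
\end{align*}
Put $\bar e=e\one\{e>a\}$. Since $e^2\le b^2/64+\bar e^2$, we obtain $\nu_x\psi\ge b^2/6-5\bar e^2$ and $\nu_x\psi^2\le20b^2+2\bar e^2$.

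Let $B_{\theta'}:=\int b_{\theta^\circ\theta'}^2\one\{b_{\theta^\circ\theta'}>8a\}\,dP_X$ and $\eta:=6\mathcal E+121u/n$. Integrate the last two bounds over $x$, and apply (F2) with a union bound. With probability at least $1-\delta$,
\[
\Psi(\theta^\circ,\theta')\ge B_{\theta'}/12-\eta,\qquad\forall\theta'\in\LL.
\]
On this event $\max_{\theta'}\Psi(\theta',\theta^\circ)\le\eta$. The definition of $\hat\theta$ then gives $\Psi(\theta^\circ,\hat\theta)\le\eta$, so $B_{\hat\theta}\le24\eta$. By the triangle inequality, $\varrho_x(\mu_{\hat\theta}(x),\nu_x)>17a$ requires $b_{\theta^\circ\hat\theta}(x)>8a$ or $e(x)>a$. These two sets have measure at most $24\eta/(64a^2)$ and $\mathcal E/a^2$.
\end{proof}

Call a round \emph{accurate} if $\varrho_x(\mu_{\hat\theta}(x),\nu_x)\le17a$ outside a set of $P_X$-measure at most $\alpha/3$. By \eqref{eq:small} and Lemmas~\ref{lem:list} and \ref{lem:select}, a round is accurate with probability at least $1-3\delta$ provided that
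\begin{equation}\label{eq:goal}
\mathcal E\le O(1)r\quad\text{with probability at least }1-2\delta.
\end{equation}

\subsection{The distribution-free guarantee}\label{sec:rounds}

The first two rounds estimate quantiles of scalar statistics $\phi(x,y)$. In both, $\T_x$ consists of the pairs $(\one_A,\one_A)$ with $A=\{y:\phi(x,y)\in J\}$, where $\phi$ is a statistic of the round and $J$ is an interval.

\paragraph{Round 1: the center.}
The statistics are the coordinates $y_j$, and the only threshold for coordinate $j$ is $y_j$. Let $m_j(x)$ be a median of the $j$th coordinate under $\mu_{\hat\theta}(x)$.

\paragraph{Round 2: the radius.}
We need a substitute for the Euclidean norm that can be evaluated by comparing coordinates with thresholds. Let $\mathcal K$ be the set of vectors $k$ of $d$ positive integers with $\norm k\le2\sqrt d$, and put
\[
\gamma(v):=\min_{k\in\mathcal K}\max_{j\in[d]}\frac{\sqrt d\,\abs{v_j}}{k_j}.
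\]
Then $\norm v/2\le\gamma(v)\le\norm v$. The first inequality follows from $\norm k\le2\sqrt d$. For the second, take $k_j=\max\{1,\lceil\sqrt d\abs{v_j}/\norm v\rceil\}$. Moreover,
\[
\sign(\gamma(v)-t)=\min_{k\in\mathcal K}\max_j\ \sign\bigl(\abs{v_j}-k_jt/\sqrt d\bigr)
\]
is determined by the signs of $v_j-lt/\sqrt d$ for integers $\abs l\le2\sqrt d$.

The round has the single statistic $\phi(x,y)=\gamma(y-m(x))$ and the thresholds $m_j(x)+l\phi(x,y)/\sqrt d$ for integers $\abs l\le2\sqrt d$. Let $q(x)\ge0$ be a quantile satisfying
\[
\mu_{\hat\theta}(x)\{\phi>q(x)\}\le(34a)^2\le\mu_{\hat\theta}(x)\{\phi\ge q(x)\},
\]
and set $R(x)=2q(x)$.

\paragraph{Round 3: the scenarios.}
The thresholds are $m_j(x)+lR(x)/(nd)$ for integers $\abs l\le nd$. The family $\T_x$ consists of $(w,w)$ and the pairs $(h_z,w)$, $z\in\Z$, where
\[
h_z(y):=\frac{c(z,\pi_x(y))-c(z,m(x))}{LR(x)},\qquad w(y):=\frac{\norm{\pi_x(y)-m(x)}^2}{R(x)^2}.
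\]
Both functions are zero if $R(x)=0$. Assumption~\ref{as:lip} gives $h_z^2\le w\le1$. We let $(\hf,\hQ)$ be the output of this round and build \eqref{eq:saa} on its first block.

\begin{lemma}\label{lem:quantile}
Rounds 1 and 2 satisfy \eqref{eq:goal}.
\end{lemma}
\begin{proof}
Write $\mu^*=\mu_{\theta^*}(x)$ and $\mu^\circ=\mu_{\theta^\circ}(x)$. Let $b(x):=\sup_A\abs{\sqrt{\mu^*(A)}-\sqrt{\nu_x(A)}}$, over the sets $A$ that define $\T_x$. Then $\varrho_x(\mu^*,\nu_x)\le2b(x)$. By (F1) and \eqref{eq:small}, for each $x$,
\[
\PP\{b(x)>a/8\}\le8d(2n+1)^2e^{-na^2/256}\le\delta/n.
\]
Fubini's theorem and Markov's inequality give $P_X\{b>a/8\}\le1/n$ with probability at least $1-\delta$.

We now compare $\mu^\circ$ with $\mu^*$. Fix $x$, a statistic $\phi$, and a half-line $H\subset\R$. Let $I$ be the set of indices $i$ for which exactly one of $\phi(x,y^i_{\theta^\circ}(x))$ and $\phi(x,y^i_{\theta^*}(x))$ lies in $H$. For $i\in I$, let $J_i$ be the closed interval between these two distinct numbers. Every $J_i$ contains the endpoint of $H$, so $J=\bigcup_{i\in I}J_i$ is an interval. Put $A=\{y:\phi(x,y)\in J\}$.

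If $\phi(x,y)\in J_i$, then $\phi(x,y^i_\theta(x))-\phi(x,y)$ has different signs for $\theta=\theta^\circ$ and $\theta=\theta^*$. In both rounds this sign is determined by $\Sigma_\theta(x,y)$. Hence $\nu_x(A)\le p(x)$. Since $y^i_{\theta^*}(x)\in A$ for every $i\in I$,
\[
\abs I/n\le\mu^*(A)\le\bigl(\sqrt{p(x)}+b(x)\bigr)^2.
\]
Any interval is an intersection of at most two half-lines. So $\mu^\circ$ and $\mu^*$ differ by at most $2(\sqrt p+b)^2$ on every set that defines $\T_x$, and
\[
e\le\sqrt2(\sqrt p+b)+2b\le2\sqrt p+4b.
\]
Where $b\le a/8$ and $e>a$, this implies $e\le4\sqrt p$. Since $e^2\le2$ everywhere, $\mathcal E\le16\int p\,dP_X+2P_X\{b>a/8\}$. Lemma~\ref{lem:list} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
Round 3 satisfies \eqref{eq:goal}, whatever the outcome of the earlier rounds.
\end{lemma}
\begin{proof}
If $R(x)=0$, then $e(x)=0$. Fix $x$ with $R(x)>0$ and define $\mu^*,\mu^\circ$ as before. Let $s=\sqrt{\nu_xw}$ and $Z=\sup_{(h,w)\in\T_x}\abs{\mu^*h-\nu_xh}$. Under $\nu_x$, the vector $\proj_\Y(\pi_x(Y))$ is bounded and has total variance at most $R(x)^2s^2$. Assumption~\ref{as:V} and $\nu_xw^2\le s^2$ give
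\[
\E Z\le s\sqrt{V/n}+s/\sqrt n\le2s\sqrt{V/n}.
\]
Put $b=4\sqrt{V/n}+\sqrt{3\log(n/\delta)/n}$. By (F3), $Z\le bs+b^2$ except with probability $\delta/n$. In that case $s^2\le\mu^*w+bs+b^2$, so $s\le\sqrt{\mu^*w}+2b$ and
\[
Z\le b\min\{s,\sqrt{\mu^*w}\}+3b^2.
\]
Thus $\varrho_x(\mu^*,\nu_x)\le2b\le a/2$, by \eqref{eq:small}. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ this bound holds outside a set of $P_X$-measure at most $1/n$.

The thresholds of this round do not depend on $y$, so $p(x)\in\{0,1\}$. Suppose $p(x)=0$. After projection onto the cube $m(x)+[-R(x),R(x)]^d$, the points $y^i_{\theta^\circ}(x)$ and $y^i_{\theta^*}(x)$ differ by at most $R(x)/(nd)$ in each coordinate. Their images under $\pi_x$ are therefore within distance $R(x)/n$. It follows that $\abs{\mu^\circ h-\mu^*h}\le2/n$ on $\T_x$, and $\varrho_x(\mu^\circ,\mu^*)\le\sqrt{2/n}\le a/2$. We conclude that $\mathcal E\le2P_X\{e>a\}\le2\int p\,dP_X+2/n$, and Lemma~\ref{lem:list} applies.
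\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:quantile} and \ref{lem:cost}, all three rounds are accurate with probability at least $1-9\delta$. On this event, fix $x$ outside the three exceptional sets, whose union has measure at most $\alpha$. We drop $x$ from $m$, $q$, $R$, and $\sigma$, and let $Y\sim\nu_x$.

By Round 1 and Lemma~\ref{lem:metric}, each of the events $\{Y_j\ge m_j\}$ and $\{Y_j\le m_j\}$ has probability at least $(2^{-1/2}-17a)^2\ge1/4$. Chebyshev's inequality gives $(m_j-f_j^*(x))^2\le4\operatorname{Var}(Y_j)$. Hence
\[
W^2:=\E\norm{Y-m}^2\le5\sigma^2.
\]
By Round 2, Lemma~\ref{lem:metric}, and the bounds on $\gamma$,
\[
\PP\{\norm{Y-m}>R\}\le\nu_x\{\phi>q\}\le(51a)^2,\qquad
\PP\{\norm{Y-m}\ge q\}\ge\nu_x\{\phi\ge q\}\ge(17a)^2.
\]
The first inequality, \eqref{eq:clip}, and the Cauchy--Schwarz inequality give $\E\norm{Y-\pi_x(Y)}\le51aW$. The second and Markov's inequality give $17aR\le2W$. Finally, Round 3 and $R\sqrt{\nu_xw}\le W$ give, for every $z\in\Z$,
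\[
\bigl|\hat g_n(z;x)-\E c(z,\pi_x(Y))\bigr|\le LR\bigl(17a\sqrt{\nu_xw}+(17a)^2\bigr)\le51aLW.
\]
Therefore $\Delta_n(x)\le102aLW\le102\sqrt5\,aL\sigma\le\kappa L\sigma$.
\end{proof}

\subsection{Lower bounds}

We use the following form of Fano's inequality \cite{gms}. Let $\PP_0$ and finitely many $\PP_\omega$ be probability measures, and let $A_\omega$ be events. If $\PP_\omega(A_\omega)\ge1/2$ for all $\omega$, and $\bar q$ is the average of $\PP_0(A_\omega)$ over $\omega$, then
\begin{equation}\label{eq:fano}
\max_\omega\mathrm{KL}(\PP_\omega\Vert\PP_0)\ge\tfrac12\log(1/\bar q)-\log2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one instance for each of the two terms, both with $L=1$. In each, $A_\omega$ is the event that the rule meets its accuracy target for the distribution indexed by $\omega$.

\emph{The term in $D$ and $\delta$.} This instance adapts a sparse construction from classification \cite{mn}. Let $k=\lfloor D/5\rfloor$ and $M=\lfloor1/(8\alpha)\rfloor\ge16$, and let $X$ be uniform on $[k]\times[M]$. Take $d=1$, $\Z=\{-1,1\}$, $c(z,y)=-zy$, $Q\equiv1$, and standard Gaussian $\varepsilon$. Assumption~\ref{as:V} holds with constant one.

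The class consists of all $f$ equal to $\kappa$ on at most $k$ points and to $-\kappa$ elsewhere. Any $5k$ arguments of $T_\theta$ involve at most $10k$ covariate values, on which the class has at most $(10e)^k<2^{5k}$ restrictions. So Assumption~\ref{as:D} holds.

Let $f_0\equiv-\kappa$. For $\omega\in[M]^k$, let $f_\omega$ equal $\kappa$ exactly at the points $(j,\omega_j)$. Then $\mathrm{KL}(\PP_\omega\Vert\PP_0)=2N\kappa^2/M$. A wrong decision costs $2\kappa$, so a successful rule errs on at most $\alpha kM\le k/8$ points.

A decision function that succeeds for some $\omega$ equals $1$ on at least $7k/8$ points, and so fails for $f_0$. Under $\PP_0$, this has probability at most $\delta$. Also, one decision function succeeds for at most $2^kM^{k/8}$ values of $\omega$, because it determines $\omega_j$ in every row $j$ where it makes no error. Hence $\bar q\le\delta2^kM^{-7k/8}\le\delta M^{-5k/8}$, and \eqref{eq:fano} gives
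\[
N\ge\frac{M}{8\kappa^2}\bigl(k\log M+\log(1/\delta)\bigr).
\]

\emph{The term in $V$.} Let $X$ be constant, $\Theta=\{(0,I)\}$, and $d=\lfloor V/12\rfloor\ge25$. Let $u_j$ be $\sqrt d$ times the $j$th unit vector. For $\omega\in\{-1,1\}^d$ or $\omega=0$, set $\varepsilon=\xi u_J$, where $J$ is uniform on $[d]$ and
\[
\PP\{\xi=\pm\tfrac12\mid J=j\}=\tfrac25\pm4\kappa\omega_j,\qquad \PP\{\xi=\pm2\mid J=j\}=\tfrac1{10}\mp\kappa\omega_j.
\]
Then $\varepsilon$ has mean zero and covariance $I$, so $\sigma=\sqrt d$. Bounding by the $\chi^2$-divergence of one observation gives $\mathrm{KL}(\PP_\omega\Vert\PP_0)\le100N\kappa^2$.

Take $\Z=\{-1,1\}^d$, $\tau(v)=\max\{0,\sqrt d/4-\norm v\}$, and
\[
c(z,y)=-\sum_{j=1}^dz_j\bigl(\tau(y-u_j/2)-\tau(y+u_j/2)\bigr).
\]
The $2d$ bumps have disjoint supports, so $L=1$. Assumption~\ref{as:V} holds by Example~\ref{ex:finite}, since $8(d+1)\log2\le V$. The objective is $-2\kappa d^{-1/2}\sum_jz_j\omega_j$, so success requires $z$ to differ from $\omega$ in at most $d/4$ coordinates. Hoeffding's inequality gives $\bar q\le e^{-d/8}$, and \eqref{eq:fano} gives $100N\kappa^2\ge d/16-\log2\ge d/32$. Averaging the two lower bounds proves the theorem.
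\end{proof}

\begin{remark}\label{rem:pointwise}
Under Assumptions~\ref{as:lip}, \ref{as:V}, and \ref{as:D} alone, no method has an exponential guarantee at a.e.\ $x$. Keep the cost and the errors of the first instance, and let $X$ be uniform on $[0,1]$. Consider $f_J=2\cdot\one_J-1$, where $J$ is empty or an interval with rational endpoints. This class is countable and satisfies Assumption~\ref{as:D}. If a rule had the solution guarantee of Theorem~\ref{thm:given} for every $f_J$, then some $x$ would serve for all $J$ at once. The event $\{\hat z_n(x)=1\}$ would have probability at most $Ke^{-n\beta}$ under $f_\emptyset$, and probability tending to one under $f_J$ whenever $x\in J$. The divergence between these two laws is $2n\abs J$. So \eqref{eq:fano} gives $\beta\le4\abs J$ for arbitrarily short $J$, a contradiction.
\end{remark}

\section{Some setups that satisfy our assumptions}\label{sec:ex}

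\subsection{Stochastic programs}

Both examples below use only a finite variance of $\nu$, so they verify Assumption~\ref{as:lln} as well as Assumption~\ref{as:V}. Let $\bar y$ be the mean of $\nu$. Under Assumption~\ref{as:lip}, the functions $c(z,\cdot)-c(z,\bar y)$ have the envelope $L\norm{\cdot-\bar y}$.

\begin{example}[Finitely many decisions]\label{ex:finite}
If $\Z$ is finite, symmetrization and the maximal inequality for Rademacher sums give $V=8\log(2\abs\Z)$.
\end{example}

\begin{example}[Two-stage mixed-integer programs with continuous recourse]
Suppose that the recourse matrix and recourse costs are fixed and the recourse value is finite. Linear programming duality gives
\[
c(z,y)=c_1(z)+\max_{k\in[K]}\lambda_k^{\mathrm T}\bigl(b(y)-A(y)z\bigr),
\]
where $b$ and $A$ are affine and $\lambda_1,\dots,\lambda_K$ are the dual vertices. Assumption~\ref{as:lip} holds because $\Z$ is compact. Whether $c(z,y)-c(z,\bar y)>t$ is decided by $K^2$ affine inequalities in $z$. So $N\ge d_z$ pairs $(y,t)$ can be shattered only if $2^N\le(eNK^2/d_z)^{d_z}$, and the pseudo-dimension is $O(d_z\log(2K))$.

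A class with pseudo-dimension $v$ and envelope $F$ has expected uniform deviation at most $O(1)(v\,\nu F^2/n)^{1/2}$ \cite[Theorems 2.6.7 and 2.14.1]{vw}. Hence $V=O(d_z\log(2K))$. With $d_v$ nonnegative recourse variables, $K\le2^{d_v}$ and $V=O(d_zd_v)$.
\end{example}

\subsection{Model classes}

In the following examples the parameter ranges over an arbitrary subset of $\R^p$.

\begin{example}[Full covariance matrices]
Suppose that the entries of $f(x)$ and $Q(x)$ are polynomials of degree at most $s$ in the parameter, with arbitrary dependence on $x$. By Cramer's rule, the sign of $[T_\theta]_j-t$ is determined by the signs of three polynomials of degree at most $s(d+1)$. A fixed Boolean combination of $k$ polynomial inequalities of degree $l$ in $p$ parameters has VC dimension at most $2p\log_2(12kl)$ \cite[Theorem 8.3]{ab}. Hence $D=O(p\log(2sd))$.
\end{example}

\begin{example}[Diagonal covariance matrices]
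Let $f$ be linear in fixed features. Let $Q$ be diagonal, with each entry the absolute value or the exponential of a linear function of fixed features. This includes the three variance models of \cite[Example 1]{kbl21}. Comparing $[T_\theta]_j$ with $t$ takes $O(p)$ arithmetic operations and comparisons and at most two exponentials. Classes computed in this way have VC dimension $O(p^2)$ \cite[Theorem 8.14]{ab}, so $D=O(p^2)$.
\end{example}

\begin{example}[Sparse models]
By Sauer's lemma, a union of $M$ classes with constant $D_0$ has $D=O(D_0+\log M)$. If $f$ and $Q$ are affine in a parameter with at most $k$ nonzero entries, this gives $D=O(k\log(2pd))$.
\end{example}

\section{Conclusion}

For i.i.d.\ data, a clipping rule with no tuning parameter gives the heteroscedastic ER-SAA its exponential guarantee under finite variance alone. If the model is also selected by testing its scenarios, the guarantee needs no assumption on regression estimates and holds with absolute constants at a nearly optimal sample size.

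Three questions remain open. The procedure of Theorem~\ref{thm:main} enumerates up to $(nd)^{O(D)}$ models, and we do not claim that it is computationally efficient. The upper and lower bounds differ in one logarithm. Finally, dependent data, which \cite{kbl21} allows, are not covered by our proofs.

\end{document}
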